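# Sample Complexity of Adversarial Robustness in Cost-Sensitive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, test-time attacks do not increase the sample complexity of a VC class by more than a constant factor. We show that this fails for cost-sensitive decisions, and we determine the worst-case sample complexity up to one logarithmic factor. For learning to defer to $J$ experts under $\ell_\infty$ attacks, we construct classes of Natarajan dimension at most $d$ on which every learner that outputs a deterministic rule needs $\Omega(Jd/\varepsilon)$ examples in the realizable case and $\Omega(Jd/\varepsilon^2)$ in the agnostic case. Without attacks, the dependence on $J$ is logarithmic. For arbitrary costs on $A$ actions and arbitrary perturbation sets, we prove upper bounds $O(\eta d\log A/\varepsilon)$ and $O(\eta d\log A/\varepsilon^2)$, where $\eta\le A$ is a Helly number of the costs. The factor $\eta$ disappears when the action is randomized after the attack, and regression with a convex loss keeps its clean Rademacher rate.

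## 1 INTRODUCTION

A central question about adversarial examples is whether robustness requires more data. Montasser et al. (2019) proved that every binary class of VC dimension $d$ is robustly learnable, with a bound that can be exponential in $d$. Montasser (2026) reduced the dependence to linear, and Hanneke and Shaeiri (2026) obtained the optimal rates of ordinary PAC learning. For binary classification, the distribution-free answer is therefore no.

Many deployed systems, however, choose among several actions whose costs vary from one example to the next. In *learning to defer*, for instance, a system either predicts a label or hands the query to one of $J$ experts (Madras et al., 2018; Mozannar and Sontag, 2020). Several actions can then be correct at once. This breaks majority voting, the basic tool of robust learning: if the correct voters are spread over many actions, a small group of wrong voters can win.

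We ask whether this is a limitation of voting or of learning itself. Is robust cost-sensitive learning as easy as its clean counterpart, and if not, how much harder is it? We make three contributions.

1. We prove that it is exponentially harder as a function of the number of actions. Deferral under $\ell_\infty$ attacks can require a sample linear in $J$, even at graph dimension one and even for improper learners (Theorem 4.5).
2. We give learners for every class, cost family and perturbation map. They match the lower bound in $d$, $\varepsilon$ and $\delta$, and match it in the number of actions up to a logarithm (Theorem 5.3).
3. We show that convexity removes the gap. This covers randomized decisions and robust regression (Theorem 5.5).

For two classes, $J$ experts and constant confidence, the worst-case agnostic sample complexities are as follows.

| Setting | Sample complexity |
|---|---|
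| No attack (classical) | $O(d\log J/\varepsilon^2)$ |
| Attack, action randomized afterwards | $O(d\log J/\varepsilon^2)$ |
| Attack, deterministic rule | $\Omega(dJ/\varepsilon^2)$ and $O(dJ\log J/\varepsilon^2)$ |

## 2 RELATED WORK

**Robust PAC learning.** Montasser et al. (2019) showed that *proper* robust learning can fail at VC dimension one. The binary results above avoid this obstacle by improper learning. Our lower bound builds costs under which that escape is unavailable. For real-valued classes, Attias and Hanneke (2023) obtained bounds involving the product of the primal and dual fat-shattering dimensions. Attias et al. (2022) treat finite perturbation sets, with bounds that grow with their size.

**Costs and deferral.** Zhang and Evans (2019) study certified training with adversarial costs. Montreuil et al. (2025) analyze surrogate losses for attacked deferral systems through the set of actions that the adversary can reach, and we use this reachability set throughout. To our knowledge, the earlier sample complexity lower bounds applicable to our problem grow only logarithmically in the number of actions.

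**Techniques.** Bagging robust empirical risk minimizers is due to Montasser (2026). Our leave-one-out arguments extend the binary theory of that paper and of Hanneke and Shaeiri (2026). Rounding a vote by a Helly property appears in Bousquet et al. (2020). The passage from leave-one-out bounds to high probability is that of Aden-Ali et al. (2023); see Dughmi et al. (2025) for the agnostic case. Our agnostic learner builds candidate lists as in Hopkins et al. (2022) and then chains them across scales.

## 3 PRELIMINARIES

**Task and data.** Let $\mathcal X$ be the input space and $[A]=\{1,\dots,A\}$ the set of actions, with $A\ge2$. An example is a pair $z=(x,\mu)$. Its cost vector $\mu$ belongs to a known family $\mathcal M\subseteq[0,1]^A$ and is fully observed during training. A *rule* is a map $r:\mathcal X\to[A]$. We make the usual measurability assumptions, and $c,C$ denote positive universal constants.

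**Robustness.** The adversary may replace $x$ by any point of a known set $\mathcal U(x)\ni x$. Define
$$
\operatorname{Reach}(r,x)=\{r(x'):x'\in\mathcal U(x)\},\qquad
\mathcal E(r)=\mathbb E_{(x,\mu)}\max_{a\in\operatorname{Reach}(r,x)}\mu_a .
$$
Given a class $\mathcal H$ of rules, let $n_{\rm ag}(\varepsilon,\delta)$ be the least i.i.d. sample size at which some learner achieves
$$
\mathcal E(r)\le\inf_{h\in\mathcal H}\mathcal E(h)+\varepsilon
$$
with probability at least $1-\delta$, for every distribution. The learner may be randomized and may output any rule $r$. Define $n_{\rm re}$ in the same way over *realizable* distributions, those for which some $h\in\mathcal H$ has zero risk.

**Dimensions.** The *Natarajan dimension* of $\mathcal H$ is the largest number of points, each with two distinct actions, on which $\mathcal H$ realizes every combination of those actions. The *graph dimension* is the VC dimension of the functions $(x,a)\mapsto\mathbf 1\{h(x)=a\}$. It is at least the Natarajan dimension.

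**Acceptable sets.** Let $\mathcal S$ be the family of sets $\{a:\mu_a\le\tau\}$ with $\mu\in\mathcal M$ and $\tau\in[0,1)$. The *Helly number* $\eta$ is the least integer $\eta\ge2$ such that every subfamily of $\mathcal S$ with empty intersection contains at most $\eta$ sets whose intersection is already empty. Choosing one set to exclude each action shows that $\eta\le A$. For the multiclass zero-one loss, $\eta=2$.

**Deferral.** There are $K\ge2$ classes and $J$ experts, so $A=K+J$. Predicting class $j$ costs $\mathbf 1\{j\ne y\}$, and each expert has a cost in $[0,1]$. Every acceptable set contains exactly one class. In a subfamily with empty intersection, two sets therefore exclude all classes and $J$ more exclude all experts. Hence $\eta\le J+2$.

## 4 ATTACKING DETERMINISTIC DECISION RULES

We hide a team of reliable experts, described by $\Omega(J)$ bits. Each hypothesis defers only to its own team. At any one input, the hypotheses that choose a given expert form a branch of a fixed tree, which keeps the dimension equal to one. We then force every good rule to make a whole team reachable, so that the learner must identify the hidden one.

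### 4.1 Constructing the Instance

Fix an integer $k\ge4$ and put
$$
s=2000k,\qquad m=200s,\qquad t=s/10 .
$$
The set $[m]$ indexes experts. Consider the complete binary tree with leaves $b\in\{0,1\}^k$. A *branch* is the set of leaves below a node, possibly a single leaf.

**Lemma 4.1 (Teams).** *There are nonempty sets $\Lambda_u\subseteq[m]$ for the internal nodes $u$, and teams $B_b\subseteq[m]$ for the leaves $b$, such that:*

1. *$|B_b|=s$, and $\Lambda_u\subseteq B_b$ for every ancestor $u$ of $b$;*
2. *$|B_b\cap B_{b'}|\le s/10$ whenever $b\ne b'$;*
3. *for any $t$ internal nodes forming a set closed under taking parents, the union of their sets $\Lambda_u$ has more than $5s$ elements.*

The proof is in Appendix A.2. We fix such sets from now on.

**Definition 4.2 (Tables).** A *table* is a partition of the leaves into branches, together with distinct experts assigned to these branches, such that each leaf $b$ receives an expert from $B_b$. A set $F\subseteq[m]$ is *avoidable* if some table uses no expert from $F$.

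Call a nonempty set $R\subseteq[m]$ *deficient* if $|R|\le1.1s$ and $R$ contains no team.

**Lemma 4.3 (Avoidance).** *Let $R$ be deficient, and let $F$ contain each element of $[m]$ independently with probability $1/200$. Then $R\cup F$ is avoidable with probability at least $1/2$.*

We prove this in Appendix A.3. The next lemma places the tables in Euclidean space.

**Lemma 4.4 (Forcing a Whole Team).** *For some $N$, with $\mathcal U(x)$ the closed unit $\ell_\infty$ ball around $x$, there are a point $x_0\in\mathbb R^N$, rules $h_b:\mathbb R^N\to B_b$, and a finitely supported distribution $Q$ over pairs $(x,F)$ with $F\subseteq[m]$, such that:*

1. *every set $\{b:h_b(w)=a\}$ is empty or a branch;*
2. *$\operatorname{Reach}(h_b,x)\cap F=\varnothing$ for all $b$ and all $(x,F)$ in the support of $Q$;*
3. *every rule $r$ for which $\operatorname{Reach}(r,x_0)$ is deficient satisfies*
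$$
Q\big(\operatorname{Reach}(r,x)\cap F\ne\varnothing\big)\ge 1/400 .
$$

The proof is in Appendix A.4. We will treat $F$ as the set of experts who are wrong. Examples from $Q$ reveal nothing about $b$ and cost the hypotheses nothing, but they penalize every deficient rule.

### 4.2 Lower Bound

**Theorem 4.5 (Linear Cost in the Number of Experts).** *There is a constant $J_0$ with the following property. For all $J\ge J_0$, $K\ge2$ and $d\ge1$, there is a deferral problem on a Euclidean space, with $\ell_\infty$ attacks, zero-one costs and a finite class of graph dimension at most $d$, such that for $\varepsilon\le10^{-6}$ and $\delta\le1/8$,*
$$
n_{\rm re}(\varepsilon,\delta)\ge c\,\frac{Jd+\log(1/\delta)}{\varepsilon},
\qquad
n_{\rm ag}(\varepsilon,\delta)\ge c\,\frac{Jd+\log(1/\delta)}{\varepsilon^2}.
$$

We prove the theorem in Appendix A.5. The hard distributions share one marginal on the inputs, so unlabeled data cannot help.

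*Remark.* The same bounds hold for the outcome-wise loss $\sum_{a\in\operatorname{Reach}(r,x)}\mu_a$ of Montreuil et al. (2025). That loss is at least ours for every rule, and the two agree on the hypotheses of our instance.

## 5 LEARNING UNDER ATTACK WITH GUARANTEES

### 5.1 Deterministic Rules

We first reduce to zero-one costs. For each example, draw an independent uniform $\tau\in[0,1)$ and set $Y=\{a:\mu_a\le\tau\}$. Call $(x,Y)$ a *constraint*, and say that $r$ *satisfies* it if $\operatorname{Reach}(r,x)\subseteq Y$. A violation occurs exactly when the largest reachable cost exceeds $\tau$. Therefore
$$
\mathcal E(r)=\Pr\big(r\text{ violates }(x,Y)\big). \tag{1}
$$
A sequence of constraints is *feasible* if some $h\in\mathcal H$ satisfies all of them. For each feasible multiset $T$, fix one such hypothesis $h_T$.

**Definition 5.1 (Helly Vote).** Let $S$ be feasible, and let $T$ retain each of its entries independently with probability $1/2$. The rule $r_S$ maps $x'$ to the least action that belongs to every $Y\in\mathcal S$ with
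$$
\Pr_T\big(h_T(x')\in Y\big)>1-1/\eta .
$$

Any $\eta$ of these sets intersect, by a union bound. By the definition of $\eta$, all of them intersect, so the rule is well defined. It does not depend on the order of $S$.

**Lemma 5.2 (Leave-One-Out Bound).** *Let $\mathcal H$ have Natarajan dimension at most $d$, where $d\ge1$. For every feasible $S=(z_1,\dots,z_n)$, with $S^{-i}$ denoting $S$ without $z_i$,*
$$
\#\{i:r_{S^{-i}}\text{ violates }z_i\}\le D:=24\,\eta d\log_2A .
$$

The proof, in Appendix A.6, fixes one successful attack for each violated constraint before the subsample is drawn.

**Theorem 5.3 (Upper Bounds).** *For every perturbation map, every cost family with Helly number $\eta$, every class of Natarajan dimension at most $d$, where $d\ge1$, and all $\varepsilon,\delta\le1/8$,*
$$
n_{\rm re}(\varepsilon,\delta)\le C\,\frac{\eta d\log A+\log(1/\delta)}{\varepsilon},
\qquad
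n_{\rm ag}(\varepsilon,\delta)\le C\,\frac{\eta d\log A+\log(1/\delta)}{\varepsilon^2}.
$$

We give the learners and their analysis in Appendix A.7. For $A=2$, these are the known optimal binary rates. Combining the theorem with Theorem 4.5 and $\eta\le J+2$ answers our main question.

**Corollary 5.4 (Robust Deferral).** *In the parameter range of Theorem 4.5, the worst case over perturbation maps and classes of Natarajan dimension at most $d$ satisfies*
$$
c\,\frac{Jd+\log(1/\delta)}{\varepsilon^2}
\le \sup n_{\rm ag}(\varepsilon,\delta)\le
C\,\frac{Jd\log(K+J)+\log(1/\delta)}{\varepsilon^2}.
$$
*The same holds for $n_{\rm re}$ with $\varepsilon$ in place of $\varepsilon^2$.*

Under attack, classes and experts thus play different roles. The number of classes enters at most logarithmically, while the number of experts enters linearly.

### 5.2 Randomized Rules and Regression

Let $\mathcal F$ be a class of maps from $\mathcal X$ into a convex subset $V$ of a Euclidean space. Let $L(\cdot,y):V\to[0,1]$ be convex, with a subgradient in a bounded set $\Gamma$ at every point. In this subsection,
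$$
\ell(f,(x,y))=\sup_{x'\in\mathcal U(x)}L(f(x'),y),\qquad \mathcal E(f)=\mathbb E\,\ell(f,z).
$$
With independent uniform signs $\sigma_i$, define
$$
\mathfrak R_n=\sup_{x_i\in\mathcal X,\ g_i\in\Gamma}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\langle g_i,f(x_i)\rangle .
$$
This quantity does not involve $\mathcal U$.

**Theorem 5.5 (Convex Losses).** *For every $\mathcal U$, there is a learner that uses $2n$ examples and outputs $\hat f$ in the convex hull of $\mathcal F$ such that, with probability at least $1-\delta$,*
$$
\mathcal E(\hat f)\le\inf_{f\in\mathcal F}\mathcal E(f)+4\mathfrak R_n+C\sqrt{\log(2/\delta)/n}.
$$

**Corollary 5.6.** *The following hold for every $\mathcal U$ and all $\varepsilon,\delta\le1/8$.*

1. *Suppose the cost-sensitive learner may output a distribution $p(x')$ over actions, with loss $\sup_{x'\in\mathcal U(x)}\langle\mu,p(x')\rangle$. Then $O((d\log A+\log(1/\delta))/\varepsilon^2)$ examples suffice for excess risk $\varepsilon$.*
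2. *For $[0,1]$-valued regression with loss $|v-y|^p$ and fixed $p\ge1$, excess risk $\varepsilon$ is achieved with*
$$
O\!\left(\frac{\operatorname{fat}_{c\varepsilon/p}(\mathcal F)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)
$$
*examples, where $\operatorname{fat}$ is the fat-shattering dimension.*

Both results are proved in Appendix A.8. Part 1 and Theorem 4.5 separate randomized from deterministic decisions exponentially in the number of actions. Part 2 removes the dual dimension, which can be exponential in the primal one, from the bound of Attias and Hanneke (2023).

## 6 CONCLUSION

The statistical equivalence of robust and clean binary classification does not extend to cost-sensitive decisions. For deterministic rules, the worst-case dependence on the number of actions rises from logarithmic to linear, up to a logarithm. Convex losses keep their clean Rademacher bounds.

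A factor $\log A$ remains between our upper and lower bounds. Our learners are not computationally efficient, and our hard instance has ambient dimension doubly exponential in $J$.

## A Appendix

### A.1 Auxiliary Lemmas

**Lemma A.1 (Haussler and Long, 1995).** *A class of maps into $[A]$ with Natarajan dimension at most $d$ has at most*
$$
\sum_{j\le d}\binom nj\binom A2^j\le(enA^2/d)^d
$$
*restrictions to any $n\ge d\ge1$ points.*

**Lemma A.2 (Mendelson and Vershynin, 2003).** *For a class $\mathcal F$ of $[0,1]$-valued functions, any probability measure and any $\alpha\in(0,1)$, the logarithm of the $L_2$ covering number at scale $\alpha$ is at most $C\operatorname{fat}_{c\alpha}(\mathcal F)\log(2/\alpha)$.*

The next lemma is the martingale argument of Aden-Ali et al. (2023), which we include in the form we need.

**Lemma A.3.** *Let $z_1,\dots,z_{2n}$ be i.i.d., write $S_j=(z_1,\dots,z_j)$, and let $\phi(S,z)\in[0,1]$ be invariant under permutations of $S$. Put*
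$$
\rho_j=\mathbb E_z\,\phi(S_{j-1},z),\qquad \hat\rho_j=\frac1j\sum_{i\le j}\phi(S_j^{-i},z_i).
$$
*For each $\lambda\in(0,1]$, with probability at least $1-\delta$,*
$$
\sum_{j=n+1}^{2n}\rho_j\le e^\lambda\sum_{j=n+1}^{2n}\hat\rho_j+\frac4\lambda\ln\frac2\delta .
$$

*Proof.* Let $\phi_j=\phi(S_{j-1},z_j)$. For $X\in[0,1]$ and real $v$, convexity gives $\mathbb Ee^{vX}\le\exp((e^v-1)\mathbb EX)$. Since $\mathbb E[\phi_j\mid S_{j-1}]=\rho_j$, iterated conditioning and Markov's inequality give, with probability at least $1-\delta/2$,
$$
(1-e^{-\lambda})\sum\rho_j\le\lambda\sum\phi_j+\ln(2/\delta).
$$
Let $\mathcal G_j$ be generated by the multiset $S_j$ and by $z_{j+1},\dots,z_{2n}$. These $\sigma$-fields grow as $j$ decreases. The variable $\phi_j$ is $\mathcal G_{j-1}$-measurable, and $\mathbb E[\phi_j\mid\mathcal G_j]=\hat\rho_j$ by exchangeability. The same argument in reverse time gives, with probability at least $1-\delta/2$,
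$$
\lambda\sum\phi_j\le(e^\lambda-1)\sum\hat\rho_j+\ln(2/\delta).
$$
Combine the two inequalities and use $1-e^{-\lambda}\ge\lambda/2$. ∎

### A.2 Proof of Lemma 4.1

Form each $\Lambda_u$ from $100$ independent uniform draws from $[m]$. The ancestors of a leaf contribute at most $100k=s/20$ experts. Independently for each leaf $b$, pad their union with a uniformly random set of other experts to obtain $B_b$ of size $s$. This gives property 1.

For property 2, condition on all the $\Lambda_u$ and on $B_{b'}$. Any $j$ specified experts lie in the padding of $B_b$ with probability at most $(s/m)^j$. The padding therefore meets $B_{b'}$ in at least $s/20$ experts with probability at most
$$
\binom s{s/20}200^{-s/20}\le(e/10)^{100k}.
$$
A union bound over the fewer than $4^k$ pairs shows that property 2 fails with probability less than $1/2$.

There are at most $4^t$ rooted binary subtrees with $t$ nodes, and at most $\binom m{5s}\le(40e)^{50t}$ sets of $5s$ experts. All draws in a given subtree fall in a given set with probability $40^{-100t}$. Property 3 therefore fails with probability at most $(4(e/40)^{50})^t<1/2$. ∎

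### A.3 Proof of Lemma 4.3

Let $b_0$ maximize $|R\cap B_b|$. Every other leaf has $|R\cap B_b|\le0.6s$, since otherwise $|R|>1.2s-0.1s$. As $R$ contains no team, we can choose $a_0\in B_{b_0}\setminus R$.

Consider the three events
$$
|F|\le3s,\qquad a_0\notin F,\qquad |F\cap B_b|<s/5\ \text{ for all }b.
$$
The first fails with probability at most $1/3$, because $\mathbb E|F|=s$. The second fails with probability $1/200$. The third fails with probability at most $2^k(5e/200)^{s/5}\le2^{-399k}$. All three thus hold with probability at least $1/2$. In that case $|R\cup F|\le4.1s$, and
$$
|B_b\setminus(R\cup F)|>s/5=2t\qquad\text{for all }b\ne b_0. \tag{2}
$$

We build a table greedily. Start with the blocked set $W=R\cup F\cup\{a_0\}$ and with the root as the only active node. Repeatedly remove an active node and process it as follows.

- If it is an internal node $u$ with $\Lambda_u\not\subseteq W$, give its branch an expert from $\Lambda_u\setminus W$, and add that expert to $W$.
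- If it is an internal node $u$ with $\Lambda_u\subseteq W$, *split* it by activating both children.
- If it is a leaf $b\ne b_0$, give it an expert from $B_b\setminus W$, and add that expert to $W$.
- If it is the leaf $b_0$, give it $a_0$.

After $j$ splits, the assigned and active nodes number $j+1$ in total. So, up to and including the $t$-th split, at most $t-1$ experts have been assigned whenever a node is processed. During this period $W$ has at most $t$ elements outside $R\cup F$. The third step is then possible by (2), and $|W|\le4.2s$.

If a $t$-th split occurred, the split nodes would be closed under taking parents, and all their sets $\Lambda_u$ would lie in $W$. This contradicts property 3 of Lemma 4.1. The procedure therefore ends with a partition into branches. Its experts are distinct, belong to the required teams, and lie outside $R\cup F$. ∎

### A.4 Proof of Lemma 4.4

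**A graph of examples.** Let
$$
\Omega=\prod_{\varnothing\ne R\subseteq[m]}\mathbb Z_{200}^{R},
\qquad
F(\omega)=\Big\{a\in[m]:\sum_{R\ni a}\omega_{R,a}=0\Big\}.
$$
For uniform $\omega$, the set $F(\omega)$ has the distribution in Lemma 4.3.

An *$R$-line* is obtained by varying the component $\omega_R$ and fixing all other components. The union of the sets $F(\omega')$ along the $R$-line through $\omega$ equals $R\cup F(\omega)$. Call the line *good* if this union is avoidable.

Form a graph whose vertices are the $\omega$ with $F(\omega)$ avoidable, joining two vertices when they lie on a good line. All points of a good line are vertices, since subsets of avoidable sets are avoidable.

Adjacent vertices differ in exactly one component, and in a triangle this component must be the same for all three pairs. Every clique with at least two vertices therefore lies in a single line. That line is good, because two points determine it. The empty set is also avoidable, by assigning one expert to the root. Consequently,
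$$
\bigcup_{\omega\in\mathcal K}F(\omega)\ \text{ is avoidable for every clique }\mathcal K,\text{ including }\mathcal K=\varnothing. \tag{3}
$$

**Embedding.** Add a hub vertex $0$ adjacent to every other vertex. We represent this graph by cubes (Roberts, 1969). For each nonadjacent pair $\{u,v\}$, create a coordinate in which the center $x_u$ equals $2$, the center $x_v$ equals $-2$, and every other center equals $0$.

The unit balls of nonadjacent vertices are then disjoint. The balls of any clique share a point, since in each coordinate either $1$ or $-1$ belongs to all their intervals.

**Hypotheses and distribution.** For $w\in\mathbb R^N$, the non-hub vertices whose balls contain $w$ form a clique $\mathcal K(w)$. Using (3), choose a table, depending only on $\mathcal K(w)$, that avoids $F(\omega)$ for every $\omega\in\mathcal K(w)$. Let $h_b(w)$ be the expert that this table gives to $b$. Then $h_b(w)\in B_b$. Property 1 holds because the experts of a table are distinct.

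To sample from $Q$, draw $\omega$ uniformly. Return $(x_\omega,F(\omega))$ if $\omega$ is a vertex, and $(x_0,\varnothing)$ otherwise. Property 2 follows from the choice of tables.

**Deficient rules.** Suppose $R=\operatorname{Reach}(r,x_0)$ is deficient. The $R$-lines partition $\Omega$ into sets of equal size, and at least half of them are good by Lemma 4.3.

A good line and the hub form a clique, so their balls share a point $w$. The action $a=r(w)$ belongs to $R$, and it is reachable from every center on the line. Since $\omega_{R,a}$ varies freely along the line, exactly a $1/200$ fraction of its points have $a\in F(\omega)$. Averaging over the $R$-lines gives property 3. ∎

### A.5 Proof of Theorem 4.5

Take $J_0=1.6\cdot10^6$ and $k=\lfloor J/(4\cdot10^5)\rfloor$, so that $k\ge4$ and $m\le J$.

A pair $(x,F)$ defines a deferral example as follows. The label is uniform on $[K]$ and independent of everything else. The experts in $[m]\setminus F$ are correct, and all other experts report the next label in cyclic order. An action costs one if it is wrong and zero otherwise. In particular, every action outside the expert set $[m]$ has expected cost at least $1/2$.

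**One copy.** For $\theta\in(0,1]$, define a distribution on $[m]$ by
$$
P_b(v)=\begin{cases}(1-\theta)/m,&v\in B_b,\\(1+\theta/199)/m,&v\notin B_b.\end{cases}
$$
With probability $1/5$, draw $(x_0,\{v\})$ with $v\sim P_b$. Otherwise, draw from $Q$. Write $\mathcal E_b$ for the resulting risk. By Lemma 4.4,
$$
\mathcal E_b(h_b)\le P_b(B_b)/5=(1-\theta)/1000=:e_\theta .
$$

For a rule $r$, let $R=\operatorname{Reach}(r,x_0)$. If $|R|\le1.1s$, then $R$ contains at most one team, because two teams cover at least $1.9s$ experts. Let $\hat b(r)$ be the index of that team when $|R|\le1.1s$ and it exists, and a fixed leaf otherwise. We claim that
$$
\mathcal E_b(r)\ge e_\theta+10^{-4}\theta\,\mathbf 1\{\hat b(r)\ne b\}. \tag{4}
$$

*Case (i): $R\not\subseteq[m]$.* The examples $(x_0,\{v\})$ alone give $\mathcal E_b(r)\ge1/10$.

*Case (ii): $R\subseteq[m]$ and $|R|>1.1s$.* At most $s$ experts have mass $(1-\theta)/m$, and the others have mass at least $1/m$. Hence $\mathcal E_b(r)\ge P_b(R)/5\ge e_\theta+10^{-4}$.

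*Case (iii): $R$ is deficient.* Lemma 4.4 gives $\mathcal E_b(r)\ge\frac45\cdot\frac1{400}\ge e_\theta+10^{-3}$.

*Case (iv): $R\subseteq[m]$, $|R|\le1.1s$ and $R\supseteq B_{\hat b}$.* Here
$$
\mathcal E_b(r)\ge P_b(B_{\hat b})/5\ge e_\theta+\theta\,|B_{\hat b}\setminus B_b|/(5m).
$$
If $\hat b\ne b$, the last term is at least $9\cdot10^{-4}\theta$. This proves (4).

**Several copies.** Add one coordinate and place copy $l\in[d]$ at height $3l$. Partition the space into $d$ slabs, the $l$-th containing all heights in $[3l-1,3l+1]$. For $\mathbf b=(b_1,\dots,b_d)$, let $h_{\mathbf b}$ apply $h_{b_l}$ to the first $N$ coordinates in slab $l$.

Any two branches are nested or disjoint. By property 1 of Lemma 4.4, no two pairs $(w,a)$ from one slab can be shattered. The graph dimension is therefore at most $d$.

Fix $\pi\in(0,1]$. The distribution $\mathcal D_{\mathbf b}$ draws from copy $l$, with parameter $b_l$, with probability $\pi/d$. With the remaining probability it returns the dummy pair $(x_0,\varnothing)$ of the first copy. It is realizable when $\theta=1$.

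Restrict a rule to height $3l$, which can only decrease its loss on copy $l$, and decode $\hat b_l$ as above. Let $Z$ be the fraction of copies with $\hat b_l\ne b_l$. By (4),
$$
\mathcal E(r)-\mathcal E(h_{\mathbf b})\ge10^{-4}\pi\theta Z .
$$
Choose $(\pi,\theta)=(10^5\varepsilon,1)$ in the realizable case and $(\pi,\theta)=(1,10^5\varepsilon)$ in the agnostic case. In both cases, excess risk at most $\varepsilon$ forces $Z\le1/10$.

**Dependence on $Jd$.** Draw $\mathbf b$ uniformly, and let $S$ be a sample of size $n$. We have
$$
\mathrm{KL}(P_b\,\|\,\mathrm{Unif}[m])\le\chi^2(P_b\,\|\,\mathrm{Unif}[m])=\theta^2/199.
$$
Compare $\mathcal D_{\mathbf b}$ with the distribution in which $P_{b_l}$ is replaced by the uniform one. Since the coordinates of $\mathbf b$ are independent, this gives
$$
I(b_l;S)\le I(b_l;S\mid\mathbf b_{-l})\le\frac{n\pi\theta^2}{995d}.
$$
If $n\le100kd/(\pi\theta^2)$, the right side is at most $(k\ln2)/4$. Fano's inequality and $k\ge4$ then give $\Pr(\hat b_l\ne b_l)\ge1/2$. Thus $\mathbb EZ\ge1/2$, and so $\Pr(Z\ge1/4)\ge1/3$. For some $\mathbf b$, the learner fails with probability at least $1/3$. This gives the terms $Jd/\varepsilon$ and $Jd/\varepsilon^2$.

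**Dependence on $\delta$.** Take $\mathbf b$ and $\mathbf b'$ that differ in every coordinate. Decoding the output of a successful learner distinguishes them with both error probabilities at most $\delta$.

In the realizable case, all examples are dummies with probability $(1-\pi)^n$, so $2\delta\ge(1-\pi)^n\ge e^{-2\pi n}$. In the agnostic case, $\theta\le1/10$ and
$$
\mathrm{KL}(\mathcal D_{\mathbf b}\,\|\,\mathcal D_{\mathbf b'})\le\max_l\chi^2(P_{b_l}\,\|\,P_{b'_l})\le\theta^2.
$$
The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-n\theta^2}$. These yield the terms $\log(1/\delta)/\varepsilon$ and $\log(1/\delta)/\varepsilon^2$. The maximum of two lower bounds is at least half their sum, which completes the proof. ∎

### A.6 Proof of Lemma 5.2

Write $z_i=(x_i,Y_i)$, and let $I$ be the set of indices counted in the lemma. We may assume $|I|\ge d$. For each $i\in I$, fix $x_i'\in\mathcal U(x_i)$ with $r_{S^{-i}}(x_i')\notin Y_i$.

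Let $T$ be a uniform subset of $[n]$, identified with the corresponding constraints. Conditioned on $i\notin T$, it is a uniform subsample of $S^{-i}$. Definition 5.1 therefore implies
$$
\Pr\big(h_T(x_i')\notin Y_i\mid i\notin T\big)\ge1/\eta .
$$
With $E(h)=\{i\in I:h(x_i')\notin Y_i\}$, we obtain $\mathbb E|E(h_T)|\ge|I|/(2\eta)$.

Let $\mathcal C=\{E(h):h\in\mathcal H\}$, a family that does not depend on $T$. Since $h_T$ satisfies its own constraints, $E(h_T)\cap T=\varnothing$. Hence
$$
\mathbb E\,2^{|E(h_T)|}\le\sum_{E\in\mathcal C}2^{|E|}\Pr(E\cap T=\varnothing)=|\mathcal C|.
$$
Jensen's inequality and Lemma A.1 give
$$
|I|/(2\eta)\le d\log_2(e|I|A^2/d).
$$
Put $u=|I|/(\eta d)$. Using $\eta\le A$ and $2\log_2u\le u/2+3$, we get
$$
u\le2\log_2(euA^3)\le u/2+6+6\log_2A.
$$
Thus $u\le24\log_2A$. ∎

### A.7 Proof of Theorem 5.3

By (1), we may work with constraints. Let $\ell(r,z)$ indicate that $r$ violates $z$, and put $\Delta=D+\ln(1/\delta)$. It suffices to obtain excess risk $O(\varepsilon)$ with failure probability $O(\delta)$.

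For a rule $h$, let $S[h]$ be the subsequence of $S$ that $h$ satisfies. Fix $h\in\mathcal H$, and apply Lemma A.3 with $\lambda=1$ and
$$
\phi(S,z)=\mathbf 1\{\ell(r_{S[h]},z)>\ell(h,z)\}.
$$
Lemma 5.2, applied to $S_j[h]$, gives $\hat\rho_j\le D/j$. Hence, with probability at least $1-\delta'$,
$$
\frac1n\sum_{j=n+1}^{2n}\Pr_z\big(\ell(r_{S_{j-1}[h]},z)>\ell(h,z)\big)\le\frac{3D+4\ln(2/\delta')}n. \tag{5}
$$

**Realizable case.** Take $h$ of zero risk, so that $S_j[h]=S_j$ almost surely. For a suitable $n=O(\Delta/\varepsilon)$, inequality (5) shows that the rules $r_{S_{j-1}}$ have average risk at most $\varepsilon/8$. At least half of them then have risk at most $\varepsilon/4$.

Draw $\lceil\log_2(1/\delta)\rceil$ of these rules at random. With probability at least $1-\delta$, one has risk at most $\varepsilon/4$. Return the best of them on $O(\log(1/\delta)/\varepsilon)$ fresh constraints. By Chernoff bounds, with probability at least $1-\delta$, the good candidate has empirical risk below $\varepsilon/2$, and every candidate of risk above $\varepsilon$ has empirical risk above $\varepsilon/2$.

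**Agnostic case: candidate lists.** Let $q=\lceil\log_2(1/\varepsilon)\rceil$. For $1\le i\le q$, set
$$
M_i=\lceil20i\Delta\rceil,\qquad n_i=2^iM_i,\qquad\lambda_i=\varepsilon2^{i/2}.
$$
Then $\lambda_i\le1/2$ and $\sum_i\lambda_i\le2$. Draw independent batches $S^{(i)}$ of size $2n_i$. Their total size is $O(\Delta q2^q)=O(\Delta/\varepsilon^2)$.

Let $\mathcal L_0=\{r_0\}$ for an arbitrary fixed rule $r_0$. To form $\mathcal L_i$, consider every feasible subsequence $V$ of $S^{(i)}$ that differs from $S^{(i)}[r]$ in at most $16M_i$ indices, for some $r\in\mathcal L_{i-1}$. Include $r_{V'}$ for every prefix $V'$ of every such $V$. Then
$$
|\mathcal L_i|\le|\mathcal L_{i-1}|\,(e2^i)^{16M_i}(2n_i+1),
\qquad\text{so}\qquad
\ln|\mathcal L_i|\le Ci^3\Delta .
$$

**Selection.** A *chain* is a sequence $\mathbf r=(r_0,\dots,r_j)$ with $1\le j\le q$ and $r_i\in\mathcal L_i$. Define
$$
W_i(z)=\ell(r_i,z)-\ell(r_{i-1},z),\qquad
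\Psi_{\mathbf r}(z)=\ell(r_j,z)+\sum_{i=1}^j\lambda_i|W_i(z)|\in[0,3].
$$
Let $\widehat{\mathbb E}$ denote the average over $n'=\lceil\Delta/\varepsilon^2\rceil$ fresh constraints. The learner finds a chain minimizing $\widehat{\mathbb E}\Psi_{\mathbf r}$ and returns its last rule.

Condition on the lists. For $W\in\{-1,0,1\}$ and $0<\lambda\le1/2$, we have $e^{-\lambda W-\lambda^2|W|}\le1-\lambda W$. By Markov's inequality, with probability at least $1-e^{-\kappa}$,
$$
\mathbb EW\le\widehat{\mathbb E}W+\lambda\widehat{\mathbb E}|W|+\kappa/(\lambda n').
$$
Apply this to every pair in $\mathcal L_i\times\mathcal L_{i-1}$, with $\lambda=\lambda_i$ and
$$
\kappa_i=\ln\big(2^i|\mathcal L_i||\mathcal L_{i-1}|/\delta\big)=O(i^3\Delta).
$$
Sum along a chain, and use Hoeffding's inequality for $r_0$. With probability at least $1-2\delta$, every chain satisfies
$$
\mathcal E(r_j)\le\widehat{\mathbb E}\Psi_{\mathbf r}+\varepsilon+C\varepsilon\sum_{i\ge1}i^32^{-i/2}
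=\widehat{\mathbb E}\Psi_{\mathbf r}+O(\varepsilon). \tag{6}
$$

**A good chain.** Fix $h\in\mathcal H$ whose risk is within $\varepsilon$ of the infimum. We construct a chain inductively, writing
$$
\alpha_i=\Pr_z\big(\ell(r_i,z)>\ell(h,z)\big),\qquad
\beta_i=\Pr_z\big(\ell(r_i,z)<\ell(h,z)\big).
$$
Suppose $r_{i-1}$ depends only on earlier batches and $\alpha_{i-1}+\beta_{i-1}\le2^{2-i}$. This holds for $i=1$.

The subsequences $S^{(i)}[h]$ and $S^{(i)}[r_{i-1}]$ differ in at most $8M_i$ indices in expectation. By a Chernoff bound, they differ in at most $16M_i$ indices, except with probability $e^{-8M_i/3}\le\delta2^{-i}$. In that event, every prefix of $S^{(i)}[h]$ contributes a rule to $\mathcal L_i$. Inequality (5), with $n=n_i$ and $\delta'=\delta2^{-i}$, shows that one of these rules has $\alpha_i\le2^{-i}$. Take it as $r_i$.

Stop if $\beta_i>2^{-i}$ or $i=q$. Otherwise the induction hypothesis holds for the next step. The construction succeeds with probability at least $1-2\delta$.

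Let $j$ be the final index. Since $\mathbb E|W_i|\le\alpha_i+\beta_i+\alpha_{i-1}+\beta_{i-1}$,
$$
\mathbb E\Psi_{\mathbf r}\le\mathcal E(h)+\big[\alpha_j-(1-\lambda_j)\beta_j\big]+6\sum_{i=1}^j\lambda_i2^{-i}.
$$
If $j=q$, the bracket is at most $2^{-q}\le\varepsilon$. Otherwise $\beta_j>2^{-j}$, and the bracket is at most $\lambda_j2^{-j}\le\varepsilon$. The last term is at most $15\varepsilon$.

This chain is independent of the fresh sample. Hoeffding's inequality therefore gives $\widehat{\mathbb E}\Psi_{\mathbf r}\le\mathcal E(h)+O(\varepsilon)$ with probability at least $1-\delta$. The selected chain has no larger empirical score, so (6) completes the proof. ∎

### A.8 Proofs of Theorem 5.5 and Corollary 5.6

For each multiset $T$ of examples, fix $f_T\in\mathcal F$ minimizing $\sum_{z\in T}\ell(f,z)$. Let $\bar f_S$ be the average of $f_T$ over all subsamples $T$ of $S$. The learner returns
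$$
\hat f=\frac1n\sum_{j=n+1}^{2n}\bar f_{S_{j-1}}.
$$
We write the proof as if all infima and suprema were attained. Approximate optimizers change the bounds by an arbitrarily small amount.

**Leave-one-out bound.** Fix $S=(z_1,\dots,z_j)$ and put $f_i=\bar f_{S^{-i}}$. Choose $x_i'\in\mathcal U(x_i)$ attaining $\ell(f_i,z_i)$, and a subgradient $g_i\in\Gamma$ of $L(\cdot,y_i)$ at $f_i(x_i')$. For every $T\subseteq[j]$,
$$
\ell(f_i,z_i)\le\ell(f_T,z_i)+\langle g_i,f_i(x_i')-f_T(x_i')\rangle. \tag{7}
$$
Now draw $T$ uniformly. Set $\sigma_i=1$ if $i\notin T$ and $\sigma_i=-1$ otherwise. Since $f_i=\mathbb E[f_T\mid i\notin T]$, we have
$$
f_i-\mathbb E[f_T\mid i\in T]=2\,\mathbb E[\sigma_if_T].
$$
Average (7) conditionally on $i\in T$, and sum over $i$. The pairs $(x_i',g_i)$ do not depend on $T$. So, for every $f\in\mathcal F$,
$$
\begin{aligned}
\sum_i\ell(f_i,z_i)
&\le2\,\mathbb E\sum_{i\in T}\ell(f_T,z_i)+2\,\mathbb E\sum_i\sigma_i\langle g_i,f_T(x_i')\rangle\\
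&\le\sum_i\ell(f,z_i)+2j\,\mathfrak R_j .
\end{aligned}
\tag{8}
$$

**High probability.** The sequence $j\mathfrak R_j$ is nondecreasing and subadditive, so $\mathfrak R_j\le2\mathfrak R_n$ for $n\le j\le2n$. Let $\lambda=\sqrt{\ln(2/\delta)/n}$. We may assume $\lambda\le1$, since otherwise the claim is trivial.

Apply Lemma A.3 with $\phi(S,z)=\ell(\bar f_S,z)$. Convexity of $\ell(\cdot,z)$, inequality (8), and the bounds $e^\lambda\le1+2\lambda$ and $\hat\rho_j\le1$ give
$$
\mathcal E(\hat f)\le\frac1n\sum_{j=n+1}^{2n}\frac1j\sum_{i\le j}\ell(f,z_i)+4\mathfrak R_n+6\lambda .
$$
The first term is a weighted average of independent losses, with weights that sum to one and are at most $1/n$. By Hoeffding's inequality, it is at most $\mathcal E(f)+\lambda$ with probability at least $1-\delta$. Taking $f$ optimal and rescaling $\delta$ proves Theorem 5.5.

**Randomized rules.** Identify each action with a vertex of the probability simplex, and take $L(v,\mu)=\langle\mu,v\rangle$ and $\Gamma=[0,1]^A$. The expectation defining $\mathfrak R_n$ is convex in each $g_i$, so it suffices to consider $g_i\in\{0,1\}^A$.

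If the binary functions $(x,g)\mapsto g_{h(x)}$ shatter $v\ge d$ points, Lemma A.1 gives $2^v\le(evA^2/d)^d$. Their VC dimension is therefore $O(d\log A)$. The classical Rademacher bound for VC classes yields $\mathfrak R_n\le C\sqrt{d\log A/n}$, which proves part 1. By uniform convergence, it also gives the clean rate quoted in the introduction.

**Regression.** Take $\Gamma=[-p,p]$. By convexity in each $g_i$ and symmetry of the signs, $\mathfrak R_n$ is $p$ times the usual worst-case Rademacher complexity of $\mathcal F$. Lemma A.2 and Massart's finite-class bound give
$$
\mathfrak R_n\le p\Big(\alpha+C\sqrt{\operatorname{fat}_{c\alpha}(\mathcal F)\log(2/\alpha)/n}\Big).
$$
Taking $\alpha=\varepsilon/(12p)$ proves part 2. ∎
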